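# Linear Expected Length of the Kernel Quantile Regression Path for Sobolev Kernels and Regular Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel quantile regression can be solved for all quantile orders by following a piecewise-linear path. The cost is governed by the number of events on the path. Takeuchi, Nomura and Kanamori conjectured that this number is $O(n)$ for $n$ observations. We prove this in expectation for every kernel whose function space is a Sobolev space, including all Matérn kernels. The bound covers the whole interval $0<\tau<1$ and has no logarithmic factor. We assume i.i.d. data in fixed dimension, an input density bounded above and below, regular light-tailed conditional densities, and true quantile functions that belong to the model. The regularization parameter must exceed a threshold that admits the usual rate-optimal choice. Under the same assumptions, the regularization path above that threshold also has $O(n)$ expected events at any fixed $\tau$ with $n\tau\notin\mathbb Z$. For the Gaussian kernel, both bounds hold up to a power of $\log n$. The main step shows that the interpolated observations rarely leave large holes in the input domain.

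## 1 Introduction

A conditional distribution is determined by its quantile functions, so one way to estimate it is to fit all of them. Kernel quantile regression (KQR; Takeuchi et al., 2006) fits the quantile function of order $\tau$ by a convex program with regularization parameter $\lambda$. Takeuchi, Nomura and Kanamori (2007), henceforth TNK, showed that the solution is piecewise linear in $\tau$, and built a conditional density estimator on this path.

Their algorithm performs one update per *event*, that is, each time an observation reaches or leaves the fitted function. With $L$ events and at most $m$ interpolated observations, it costs $O(m^2L+mnL)$. In their three real data sets, $L/n$ was 2.78, 2.64 and 2.39. They conjectured that $L=O(n)$, and their claim that the entire path costs about as much as one fit rests on this conjecture. It would be immediate if fitted quantile functions never crossed. They do cross, so the same observation can be passed many times.

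Similar linear growth was reported for the regularization paths of support vector machines (Hastie et al., 2004) and of KQR (Li et al., 2007), and for cost-asymmetry paths (Bach et al., 2006). In the worst case, the paths of support vector machines and of the Lasso are exponentially long (Gärtner et al., 2012; Mairal and Yu, 2012). Li and Singer (2018) proved a polynomial bound for the Lasso with a randomly perturbed design. The closest earlier result is that of Portnoy (1991): unpenalized linear quantile regression with a fixed number of coefficients has $O_P(n\log n)$ breakpoints. It does not apply to kernels, for which the number of interpolated observations can grow like a power of $n$. Recent work on conformal prediction still relies on empirical counts and notes the lack of a polynomial bound for KQR (SpeedCP, 2025).

We prove that $2n-2\le EL\le Cn$ for Sobolev kernels (Theorem 2), and give the same upper bound for the regularization path (Theorem 3). For the Gaussian kernel we lose a power of $\log n$. These results concern well-specified, light-tailed random data in fixed dimension, with $\lambda$ not too small. The exact conditions are in 2.2.

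The proof starts from the fact that the velocity of the path vanishes at every interpolated input. If these inputs are well spread, the velocity is small at the other inputs too, and few events occur. Theorem 1 shows that they are well spread. Its proof perturbs the responses inside a hypothetical hole and shows that very few perturbations preserve the hole.

Section 2 describes the estimator and the assumptions. Section 3 reduces the count of events to an estimate at a single value of $(\tau,\lambda)$, which section 4 supplies. Section 5 states the main results, and section 6 concludes. Proofs are in the appendix.

## 2 Kernel Quantile Regression

### 2.1 Optimality conditions

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel on $\mathcal X=[0,1]^d$, and let $\mathcal F=\mathcal H+\mathbb R$. Since the intercept is not penalized, we use the seminorm $\|f\|=\inf\{\|f-b\|_{\mathcal H}: b\in\mathbb R,\ f-b\in\mathcal H\}$ and its semi-inner product $\langle\cdot,\cdot\rangle$. KQR solves

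$$V(\tau)=\min_{f\in\mathcal F}\ \sum_{i=1}^n\psi_\tau(r_i)+\frac\lambda2\|f\|^2,\qquad r_i=y_i-f(x_i),\tag{1}$$

where $\psi_\tau(r)=\tau r+\max(-r,0)$. A function $f$ is optimal if and only if there are subgradients $\alpha_i\in\partial\psi_\tau(r_i)$ such that

$$\lambda\langle f,v\rangle=\sum_i\alpha_iv(x_i)\qquad\text{for all }v\in\mathcal F.\tag{2}$$

Let $\mathcal I^+,\mathcal I^0,\mathcal I^-$ contain the indices with positive, zero and negative residuals. On these sets $\alpha_i=\tau$, $\alpha_i\in[\tau-1,\tau]$ and $\alpha_i=\tau-1$, respectively. We say that $v$ vanishes on $\mathcal I^0$ if $v(x_i)=0$ for all $i\in\mathcal I^0$.

Taking $v=1$ gives $\sum_i(\tau-\alpha_i)=n\tau$, so $|\mathcal I^-|\le n\tau$. Throughout, we evaluate the solution only when $n\tau\notin\mathbb Z$. Then $\mathcal I^0$ is nonempty. The solution is also unique: two solutions can differ only by a constant, and the slope of the objective in the intercept is an integer minus $n\tau$.

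Two facts will be used repeatedly. First, a response with nonzero residual can be moved without changing $f$, provided that its residual keeps its sign. We call this *sliding*. Second, any two pairs $\alpha\in\partial\psi_\tau(r)$ and $\alpha'\in\partial\psi_\tau(r')$ satisfy

$$(\alpha'-\alpha)(r'-r)\ge0,\qquad\text{and}\qquad(\alpha'-\alpha)(r'-r)=|r'-r|\ \text{ if }rr'<0.\tag{3}$$

### 2.2 Assumptions

We consider two classes of fixed kernels.

**(S)** $\mathcal H$ is the Sobolev space $H^s(\mathcal X)$ with an equivalent norm, for a real $s>d/2$. Fix $a\in[0,1)$ with $a>1-s/d$.

**(G)** The kernel is Gaussian. Put $a=0$.

Fix $\lambda_0>0$, and call $\lambda$ *admissible* if $\lambda\ge\lambda_0n^a$.

Class (S) includes the Matérn and Laplace kernels (Wendland, 2005). When $s>d$ we can take $a=0$. For every $s>d/2$ we can take $a=d/(2s+d)$, which is the exponent of the usual rate-optimal $\lambda$ in the scaling (1).

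The observations are i.i.d. and $n\ge3$. We write $p(y|x)>0$, $F(y|x)$ and $q_\tau(x)$ for the conditional density, distribution function and quantile, and put $\bar\tau=\min(\tau,1-\tau)$.

**(A1)** The input density is bounded above and away from zero on $\mathcal X$.

**(A2)** Each $q_\tau$ belongs to $\mathcal F$. For every $\gamma>0$ there is $C_\gamma$ such that, for all $\tau$ and $x$,
$$\|q_\tau\|+\|q_\tau\|_\infty\le C_\gamma\bar\tau^{-\gamma},\qquad C_\gamma^{-1}\bar\tau^{1+\gamma}\le p(y|x)\le C_\gamma\bar\tau^{1-\gamma}\ \text{ if }|y-q_\tau(x)|\le2.$$

**(A3)** $\int p(y|x)^2/p(y+t|x)\,dy\le1+Ct^2$ for all $x$ and all $|t|\le1$.

These assumptions are in force throughout. Conditions (A2) and (A3) hold for $y=\mu(x)+\sigma(x)\varepsilon$ when $\mu,\sigma\in\mathcal F$, $\inf\sigma>0$, and the independent error is logistic, Laplace or a finite normal mixture. Indeed, such an error has a score bounded by $C(1+|\varepsilon|)$, quantiles of at most logarithmic size, and density $\bar\tau^{1+o(1)}$ at its $\tau$-quantile. In case (S), the assumptions cover all the simulation models of TNK after rescaling the input.

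The notation $\lesssim$ hides constants independent of $n,\tau,\lambda$. Both kernel classes satisfy
$$|v(x)-v(x')|\lesssim\|v\|\,|x-x'|^\zeta$$
for some $\zeta\in(0,1]$, with $\zeta=1$ in case (G). Taking $v=f-f(x_1)$ in (2) therefore gives $\|f\|\lesssim n/\lambda$. We put

$$R=n/\lambda,\qquad\delta=\zeta/(20d),$$

and fix $\gamma>0$ sufficiently small in terms of $\delta,d,s,a$.

Condition (A2) implies that $y$ has all moments and that $p\lesssim\{F(1-F)\}^{1-\gamma}$ everywhere. It also gives

$$\tau^{1+\gamma}\lesssim F(y|x)\lesssim\tau^{1-\gamma},\quad 1-F(y|x)\gtrsim1\qquad\text{if }\tau\le\tfrac12,\ |y-q_\tau(x)|\le1.\tag{4}$$

Replacing $y$ by $-y$ reduces estimates for $\tau>1/2$ to estimates for $\tau<1/2$.

## 3 Counting Events on the Path

The partition $(\mathcal I^+,\mathcal I^0,\mathcal I^-)$ is constant on each of finitely many open intervals of $\tau$, and $f$ is affine on each of them (TNK). To see this, note that for a given partition the optimality conditions are linear equations and inequalities in $(\tau,\alpha,f)$, and that $f$ is unique. In the same way, for fixed $\tau$, the function $\lambda f$ is continuous and piecewise affine in $\lambda$ (Li et al., 2007).

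An *event* is an entry of an index into, or its exit from, $\mathcal I^+$ or $\mathcal I^-$ between consecutive intervals. Simultaneous events are counted separately. Let $L(\lambda)$ be the number of events as $\tau$ runs over $(0,1)$. Let $L'(\tau)$ be the number as $\lambda$ runs over all admissible values.

### 3.1 Speed of the path between two events

Between events, $\partial_\tau f$ and $\partial_\lambda f$ vanish on $\mathcal I^0$. Differentiate (2) for a fixed $v$ that vanishes on $\mathcal I^0$, and then take $v$ to be the derivative itself. This gives

$$\lambda\|\partial_\tau f\|^2=\sum_i\partial_\tau f(x_i),\qquad\lambda\|\partial_\lambda f\|^2=-\tfrac12\partial_\lambda\|f\|^2.\tag{5}$$

The function $V$ is nonnegative and concave, with $V'=\sum_ir_i$. Hence $\sum_if(x_i)$ is nondecreasing in $\tau$. At a jump of the path, both one-sided limits are optimal, so they differ by a constant. It follows that all jumps are upward.

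For $\tau\le1/2$, inserting the constant $-\tau^{-\gamma}$ in (1) gives $EV(\tau)\lesssim n\tau^{1-\gamma}$. By (5), concavity and symmetry, for $t\le1/2$,

$$E\int_t^{1-t}\lambda\|\partial_\tau f\|^2d\tau\le\frac{EV(t)+EV(1-t)}{t}\lesssim nt^{-\gamma}.\tag{6}$$

### 3.2 The rate of events

Define the hazard rates

$$w_i=\frac{p(f(x_i)|x_i)}{1-F(f(x_i)|x_i)}\ \ (i\in\mathcal I^+),\qquad w_i=\frac{p(f(x_i)|x_i)}{F(f(x_i)|x_i)}\ \ (i\in\mathcal I^-),$$

with $w_i=0$ on $\mathcal I^0$. Put

$$\Gamma=\sup\Big\{\sum_iw_i|v(x_i)|:\ \|v\|\le1,\ v\text{ vanishes on }\mathcal I^0\Big\}.$$

This quantity bounds the rate of events per unit of distance travelled.

**Lemma 1.** *For admissible $\lambda$ and for $n\tau\notin\mathbb Z$, respectively,*
$$EL(\lambda)\le2n+2\int_0^1E\big[\Gamma\|\partial_\tau f\|\big]d\tau,\qquad EL'(\tau)\le\int_{\lambda_0n^a}^\infty E\big[\Gamma\|\partial_\lambda f\|\big]d\lambda.$$

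The argument, in A.1, applies the classical level-crossing formula of Banach, Kac and Rice to one response at a time. In view of (6), a linear bound requires $E\Gamma^2$ to be of order $n\lambda$, up to a mild singularity at $\tau=0$ and $\tau=1$.

### 3.3 The ends of the path

**Lemma 2.** *For admissible $\lambda$ we have $E\Gamma^4\lesssim n^4$. If also $R\ge1$ and $\tau\le\min(1/2,R^{\delta-1})$, then $E\Gamma^2\lesssim n^2R^{-2\delta}$.*

See A.2 for the proof. This lemma is sufficient for bounded $R$ and for extreme quantile orders. It remains to treat admissible $\lambda$ in the *main range*

$$R\ge R_0,\qquad R^{\delta-1}\le\tau\le\tfrac12,\tag{7}$$

where $R_0$ is a large constant. In this range $n\ge\lambda_0R_0$ is large, $\tau^{-\gamma}\le R^\gamma$, and $R\tau^{1+\gamma}\ge R^{\delta/2}$.

## 4 The Interpolated Observations

### 4.1 Holes are unlikely

We first need a coarse bound on the position of the fit. Let $G=\{\|f-q_\tau\|_\infty\le1\}$.

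**Lemma 3.** *In case (S) and in the main range, with probability $1-O(n^{-4})$, both $G$ and the following inequality hold:*
$$\lambda\|f-q_\tau\|^2\lesssim\lambda\tau^{-2\gamma}+R^{d/2s}\tau^{-\gamma}\log n.$$

This is proved in A.3. Call a cube a *hole* if it contains no $x_i$ with $i\in\mathcal I^0$, and put
$$h_\tau=(R\tau^{2+4\gamma})^{-1/2s}.$$
For fixed $\tau$, this has the order $(\lambda/n)^{1/2s}$ of the effective bandwidth of the estimator.

**Theorem 1.** *In case (S), let $\lambda\ge\lambda_0$ and $\tau\le1/2$. For every $A>0$ there is $C_A$, independent of $n,\tau,\lambda$, such that every axis-parallel cube $Q\subset\mathcal X$ of side $h$ satisfies*
$$P(G\text{ holds and }Q\text{ is a hole})\le C_A(h_\tau/h)^A.$$

We prove this in A.4. The proof obtains anti-concentration from a perturbation that changes the law of the data only moderately, a general principle developed by Chatterjee (2019), among others. The step specific to KQR is that all perturbations that preserve the hole lie in a bounded number of small boxes.

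### 4.2 Bounds on the rate of events

Sobolev functions with well-spread zeros are small (Narcowich et al., 2005). Using only the size of the largest hole would lose an unbounded factor, so we apply this principle on a partition adapted to the holes.

**Lemma 4.** *In case (S) and in the main range, $E\Gamma^2\lesssim n\lambda\tau^{-10\gamma}$.*

The Gaussian space has no compactly supported functions, so the proof of Theorem 1 is unavailable there. We move one input instead of perturbing the responses.

**Lemma 5.** *In case (G) there is $\kappa_0=\kappa_0(d)$ such that, in the main range with $R\ge R_0(\log n)^{\kappa_0}$,*
$$E\Gamma^2\lesssim n\lambda\tau^{-10\gamma}(\log n)^{5d+5}.$$

These lemmas are proved in A.5 and A.6.

## 5 The Number of Events

**Theorem 2.** *Assume (A1)–(A3). In case (S) there is $C$ such that, for all $n\ge3$ and all $\lambda\ge\lambda_0n^a$,*
$$2n-2\le EL(\lambda)\le Cn.$$
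*In case (G), for all $\lambda\ge\lambda_0$, we have $2n-2\le EL(\lambda)\le Cn(\log n)^\kappa$, where $\kappa$ depends only on $d$.*

In case (S), the fitted quantile functions therefore pass an average observation a bounded number of times. Markov's inequality gives $L=O_P(n)$, so the operation count of TNK becomes $O_P(m^2n+mn^2)$, as they anticipated.

The same estimates apply to the path of Li et al. (2007).

**Theorem 3.** *Assume (A1)–(A3) and fix $\tau\in(0,1)$. For all $n\ge3$ with $n\tau\notin\mathbb Z$, the regularization path over $\lambda\in[\lambda_0n^a,\infty)$ satisfies $EL'(\tau)\le C_\tau n$ in case (S), and $EL'(\tau)\le C_\tau n(\log n)^\kappa$ in case (G).*

Both theorems are proved in A.7. The constants may depend on the kernel, the distribution, $\lambda_0$ and $a$.

## 6 Conclusions

Under the assumptions of 2.2, the KQR path with a Sobolev kernel has expected length of exact order $n$. This holds uniformly over admissible $\lambda$, although the effective dimension of the fit may grow polynomially. The reason is that the interpolated observations fill the input domain at the scale of the effective bandwidth, which limits how far the fit can move backward.

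Several cases remain open. For the Gaussian kernel, which TNK used in their experiments, we have not decided whether the logarithmic factor is necessary, and the condition $q_\tau\in\mathcal F$ is restrictive. We have not treated misspecified models, heavy-tailed or bounded responses, growing dimension, or smaller $\lambda$. It would also be interesting to know whether $L/n$ converges.

## A Proofs

We abbreviate $q=q_\tau$.

### A.1 Proof of Lemma 1

Fix $i$ and condition on all the data except $y_i$.

Suppose that $\tau<1-1/n$. Since $|\mathcal I^-|<n-1$, some $j\ne i$ has $f(x_j)\le y_j$. Hence $f(x_i)\le\max_{j\ne i}y_j+Cn/\lambda_0$, whatever the value of $y_i$. Replace $y_i$ by a number above this bound, and let $\phi_i^+$ be the resulting fitted value at $x_i$. By sliding,
$$i\in\mathcal I^+\iff y_i>\phi_i^+,$$
and in that case the original and modified solutions agree. For $\tau>1-1/n$ the set $\mathcal I^+$ is empty, and we put $\phi_i^+=\infty$. Define $\phi_i^-$ symmetrically, so that $i\in\mathcal I^-$ exactly when $y_i<\phi_i^-$.

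As a function of $\tau$, $\phi_i^+$ does not depend on $y_i$, is piecewise affine, and jumps only upward. Almost surely $y_i$ differs from its finitely many values at the ends of pieces. Thus $i$ enters $\mathcal I^+$ only when a decreasing piece crosses $y_i$. The expected number of entries is at most

$$E\int p(\phi_i^+|x_i)\,|\partial_\tau\phi_i^+|\,d\tau=\int E\big[1\{i\in\mathcal I^+\}\,w_i\,|\partial_\tau f(x_i)|\big]d\tau.$$

The equality holds because $y_i>\phi_i^+$ has conditional probability $1-F(\phi_i^+|x_i)$.

The numbers of entries and exits differ by at most one. The same argument bounds the exits from $\mathcal I^-$. Summing over $i$ and using $\sum_iw_i|\partial_\tau f(x_i)|\le\Gamma\|\partial_\tau f\|$ gives the first inequality.

As functions of $\lambda$, the thresholds are continuous and piecewise smooth. The same formula then counts crossings in both directions, which gives the second inequality. □

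### A.2 Proof of Lemma 2

A function with a zero satisfies $\|v\|_\infty\lesssim\|v\|$, so $\Gamma\lesssim\sum_iw_i$. The variable $U_i=F(y_i|x_i)$ is uniform. We have $w_i\lesssim(1-U_i)^{-\gamma}$ on $\mathcal I^+$ and $w_i\lesssim U_i^{-\gamma}$ on $\mathcal I^-$. This proves $E\Gamma^4\lesssim n^4$.

For the second claim, put $\pi=P(1\notin\mathcal I^+)$. Integrating out $y_1$ and suppressing $x_1$, we obtain

$$Ew_1^2=E\frac{p(\phi_1^+)^2}{1-F(\phi_1^+)}+E\frac{p(\phi_1^-)^2}{F(\phi_1^-)}\lesssim EF(\phi_1^+)+E\big[F(\phi_1^-)^{1/2}\big]\lesssim\pi^{1/2}.$$

A term with an infinite threshold is omitted. It suffices to prove $\pi\lesssim R^{-4\delta}$.

Since $\lambda\|f\|^2\le2V$, we have $E\|f\|^2\lesssim R\tau^{1-\gamma}\le R^{2\delta}$. Divide $\mathcal X$ into congruent cubes whose number is of order $\sqrt n$. Within one cube, the interpolated responses lie in an interval of length $O(n^{-\zeta/2d}\|f\|)$.

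Given which cube contains each input, the $n_Q$ responses in a cube $Q$ are i.i.d. with bounded density. By the Dvoretzky–Kiefer–Wolfowitz inequality, every interval of length $t$ contains at most $Cn_Qt+Z_Q$ of them, where $Z_Q$ has conditional mean $O(\sqrt{n_Q})$. Also $\sum_Q\sqrt{n_Q}\lesssim n^{3/4}$ and $|\mathcal I^-|\le n\tau$. Exchangeability and $n\gtrsim R$ now give

$$\pi\lesssim\tau+n^{-10\delta}R^\delta+n^{-1/4}\lesssim R^{-4\delta}.\qquad\square$$

### A.3 Proof of Lemma 3

*A property of Sobolev functions.* For a cube $Q$ of side $h$, let $|v|_{s,Q}$ be the Sobolev seminorm of order $s$, in the Slobodeckij sense for fractional $s$. Put
$$M_Q(v)=\sup_Q|v|,\qquad b_Q(v)=h^{s-d/2}|v|_{s,Q}.$$
Over disjoint cubes, $\sum_Q|v|_{s,Q}^2\lesssim\|v\|^2$.

There is a polynomial of degree less than $s$ within $Cb_Q(v)$ of $v$, uniformly on $Q$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980), combined with Sobolev embedding and scaling. Divide $Q$ into $2^{Jd}$ congruent *cells*, where $J$ is a large constant. If the approximation error is at most $M_Q/8$, the polynomial varies by at most $M_Q/4$ on each cell. Considering the cell where $|v|$ is largest, we obtain

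$$M_Q(v)\le Cb_Q(v),\qquad\text{or}\qquad|v|\ge M_Q(v)/2>0\ \text{ throughout some cell of }Q.\tag{8}$$

*Choice of scale.* Choose a dyadic $\ell\le1$ with $\ell^{2s}\asymp(R\tau^{1+\gamma})^{-1}$, so that $R^{-1}\lesssim\ell^{2s}\lesssim R^{-\delta/2}$. Put
$$N=n\tau^{1+\gamma}\ell^d\asymp\lambda\ell^{d-2s}.$$
For small $\gamma$ there is $c>0$ such that

$$\lambda\tau^{-2\gamma}/N\lesssim R^{-c},\qquad\ell^{-d}\tau^{-\gamma}/N\lesssim n^{-c}.\tag{9}$$

The first ratio is of order $\tau^{-2\gamma}\ell^{2s-d}$, and $2s>d$. The second is of order $\tau^{-\gamma}\ell^{2s-2d}/\lambda$. If $s>d$, this is $O(R^{-c}/\lambda)=O(n^{-c})$. If $s\le d$, it is $O(n^{\gamma+(1-a)d/s-1})$, and the exponent is negative because $a>1-s/d$. In particular, $N\gtrsim n^c$.

Let $\xi_i=\tau-1\{y_i<q(x_i)\}$ and $\Xi^2=N\tau^{-\gamma}\log n$. With probability $1-O(n^{-4})$, the following hold for all dyadic cubes $Q$ of side $\ell$.

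1. For each cell of $Q$, each sign and each $t\in[N^{-1/2},1]$, at least $cNt$ observations have $x_i$ in the cell and $0<\pm(y_i-q(x_i))<t$.
2. For all $v\in\mathcal F$, we have $|\sum_{x_i\in Q}\xi_iv(x_i)|\lesssim\Xi\{M_Q(v)+b_Q(v)\}$.

Statement 1 follows from Chernoff's bound at dyadic values of $t$. For statement 2, rescale $Q$ to the unit cube. The summands define independent, centered, bounded vectors in the dual of $H^s$, with total second moment $O(n\tau\ell^d)=O(N\tau^{-\gamma})$. Bernstein's inequality in Hilbert space (Pinelis, 1994) bounds the norm of their sum by $C(\Xi+\log n)$ outside probability $n^{-10}$. There are $O(n)$ cubes, so a union bound applies.

*The basic inequality.* Put $e=f-q$ and $D_i=(\xi_i-\alpha_i)e(x_i)$. By (2),

$$\lambda\|e\|^2+\sum_iD_i=\sum_i\xi_ie(x_i)-\lambda\langle q,e\rangle.\tag{10}$$

By (3), $D_i\ge0$, and $D_i=|e(x_i)|$ when $y_i$ lies strictly between $q(x_i)$ and $f(x_i)$.

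Write $M_Q=M_Q(e)$, $b_Q=b_Q(e)$ and $\omega(M)=\min(M,M^2)$. Then
$$N\omega(M_Q)\lesssim1+Nb_Q^2+\sum_{x_i\in Q}D_i.$$
This is clear if $M_Q<2N^{-1/2}$ or if the first alternative in (8) holds. Otherwise it follows from statement 1 with $t=\min(M_Q/2,1)$.

Sum over $Q$, and use $N\sum_Qb_Q^2\lesssim\lambda\|e\|^2$, equation (10) and statement 2. We obtain

$$\lambda\|e\|^2+N\sum_Q\{b_Q^2+\omega(M_Q)\}\lesssim\ell^{-d}+\Xi\sum_Q(M_Q+b_Q)+\lambda\|q\|\|e\|.$$

By (9), $\Xi/N$ is small, so the terms $\Xi M_Q$ with $M_Q>1$ can be absorbed on the left. Young's inequality handles the remaining terms and gives

$$\lambda\|e\|^2+N\sum_Q\omega(M_Q)\lesssim\lambda\tau^{-2\gamma}+\ell^{-d}\tau^{-\gamma}\log n.$$

For large $R_0$, (9) now forces $M_Q<1$ for every $Q$. Finally, $\ell^{-d}\lesssim R^{d/2s}$. □

### A.4 Proof of Theorem 1

Put $z=(h/h_\tau)^{s/3}$. We may assume that $z$ is large. Fix an integer $k$, on which constants may depend.

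Choose $k$ disjoint subcubes of $Q$ of side $h/k$. In the interior of the $j$-th, support a smooth function $0\le g_j\le1$ that equals one on the concentric cube of half the side. Call the latter cube a *core*. By scaling, we can arrange $\|g_j\|\lesssim h^{d/2-s}$. For $t\in\mathbb R^k$, write $g_t=\sum_jt_jg_j$. Set

$$\nu=nh^d,\qquad\epsilon=\frac{\tau^{2\gamma}}{z\nu},\qquad\eta=\frac{z}{\nu\tau^{1+\gamma}},\qquad T^2=\frac{c\,\epsilon h^{2s-d}}{\lambda},$$

where $c$ is so small that $\lambda\|g_t\|^2\le\epsilon$ on $[-T,T]^k$. Since $\nu\ge nh^{2s}\ge\lambda_0z^6\tau^{-2-4\gamma}$, we have $\epsilon,\eta,T\le1$. Direct substitution gives

$$\nu T^2\lesssim1,\qquad(\eta/T)^2\asymp z^{-3}.\tag{11}$$

Outside probability $O(e^{-c\nu})=O(z^{-k})$, the cube $Q$ contains at most $C\nu$ inputs and each core contains at least $c\nu$. Condition on such inputs and on the responses outside $Q$. Let $Y$ be the vector of responses inside $Q$.

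*Step 1: residuals in a hole.* Suppose that two values of $Y$ make $Q$ a hole and give the same residual signs in $Q$. Both can be slid to a common value, by taking coordinatewise maxima for positive signs and minima for negative signs. They therefore have the same solution. It follows that the values of $Y$ that make $Q$ a hole form a disjoint union of open orthants, one for each attainable sign vector, and that $f$ is constant on each.

Given an orthant, the residuals in $Q$ are independent. If $G$ holds on it, (A2) and (4) show that the density of $|r_i|$ on $(0,1]$ lies between $c\tau^{1+\gamma}$ and $C\tau^{-2\gamma}$.

Let $\mathcal A$ be the set of $Y$ for which

- $Q$ is a hole;
- at most $k$ observations in $Q$ have $|r_i|\le\epsilon$;
- each core contains an observation with $|r_i|\le\eta$.

Given an orthant on which $G$ holds, the second condition fails with probability $O((\nu\epsilon\tau^{-2\gamma})^{k+1})=O(z^{-k})$. The third fails with probability at most $ke^{-cz}$. Hence

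$$P(G\text{ holds and }Q\text{ is a hole})\le P(Y\in\mathcal A)+O(z^{-k}).\tag{12}$$

*Step 2: few perturbations lead into $\mathcal A$.* Write $Y+g_t$ for the vector with entries $y_i+g_t(x_i)$. We claim that, for every $Y$,

$$\operatorname{vol}\{t\in[0,T]^k:Y+g_t\in\mathcal A\}\le2^k(2\eta)^k.\tag{13}$$

Fix $t$ in this set, and let $t'$ be any other member. Denote the corresponding solutions, multipliers and residuals by $f,\alpha,r$ and $f',\alpha',r'$. Put $\Delta=f'-f$ and $g=g_{t'-t}$. Since $g$ vanishes outside $Q$, we have $r_i'-r_i=(g-\Delta)(x_i)$ for all $n$ observations. By (2),

$$\sum_i(\alpha_i'-\alpha_i)(r_i'-r_i)=\lambda\langle\Delta,g-\Delta\rangle\le\lambda\|g\|^2/4\le\epsilon.$$

By (3), a residual in $Q$ can change sign only if $|r_i|\le\epsilon$. There are at most $k$ such residuals. Thus the perturbations counted in (13) reach at most $2^k$ orthants.

Within one orthant the solution is fixed. As the $g_j$ have disjoint supports, the $t\in\mathbb R^k$ that lead to this orthant form a product of intervals. The residual of an observation in the $j$-th core has slope one in $t_j$. The third condition therefore places $t_j$ within $\eta$ of a finite endpoint of its interval. Each orthant contributes volume at most $(2\eta)^k$, which proves (13).

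*Step 3: change of measure.* By the Cauchy–Schwarz inequality, (A3) and (11), every $t\in[0,T]^k$ satisfies

$$P(Y\in\mathcal A)^2\le(1+CT^2)^{C\nu}P(Y+g_t\in\mathcal A)\lesssim P(Y+g_t\in\mathcal A).$$

Averaging over $t$ and using (13) gives $P(Y\in\mathcal A)^2\lesssim(\eta/T)^k\lesssim z^{-3k/2}$. The right side of (12) is thus $O(z^{-3k/4})$. Take $k\ge4A/s$. □

### A.5 Proof of Lemma 4

Lemmas 2 and 3 give $E[\Gamma^21_{G^c}]\lesssim1$. On $G$, (A2) and (4) give
$$w_i\lesssim W_i:=\tau^{1-\gamma}+\tau^{-2\gamma}1\{y_i\le q(x_i)+1\}.$$
Write $W(Q)=\sum_{x_i\in Q}W_i$. If $Q=\mathcal X$, or if $Q$ has side $h\ge h_\tau/2$, then $n\tau h^d\gtrsim1$. Binomial moment bounds then give

$$\{EW(Q)^4\}^{1/4}\lesssim n\tau^{1-3\gamma}h^d.\tag{14}$$

Call a dyadic cube *pinned* if none of its $2^{Jd}$ cells is a hole. Starting from $\mathcal X$, split a cube into its $2^d$ children whenever its side exceeds $h_\tau$ and all of its children are pinned. Let $\mathcal P$ be the final partition. Either $\mathcal P=\{\mathcal X\}$, or every member of $\mathcal P$ is pinned and has side at least $h_\tau/2$.

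Let $v$ vanish on $\mathcal I^0$. On a pinned cube the second alternative in (8) is impossible, so $M_Q(v)\lesssim h_Q^{s-d/2}|v|_{s,Q}$. If $\mathcal P=\{\mathcal X\}$, we use $\|v\|_\infty\lesssim\|v\|$ instead. In both cases, the Cauchy–Schwarz inequality gives

$$\Gamma^2\lesssim\sum_{Q\in\mathcal P}W(Q)^2h_Q^{2s-d}\qquad\text{on }G.$$

A member of $\mathcal P$ of side $h>h_\tau$ contains a dyadic hole of side $2^{-J-1}h$. By Theorem 1, each fixed dyadic cube of side $h$ therefore satisfies
$$P(G,\ Q\in\mathcal P)\lesssim\min\{1,(h_\tau/h)^{8s}\}.$$
There are $h^{-d}$ such cubes. Using (14) and the Cauchy–Schwarz inequality once more,

$$E[\Gamma^21_G]\lesssim n^2\tau^{2-6\gamma}\sum_{h\text{ dyadic}}h^{2s}\min\{1,(h_\tau/h)^{4s}\}\lesssim n^2\tau^{2-6\gamma}h_\tau^{2s}=n\lambda\tau^{-10\gamma}.\qquad\square$$

### A.6 Proof of Lemma 5

*Step 1: polynomial approximation.* Put $l=\log n$. Up to an additive constant, each $v\in\mathcal F$ extends to an entire function bounded by $C\|v\|$ on the polydisc of radius 4. Cauchy's estimates give a polynomial $P$ of degree $O(l)$ with $\|v-P\|_{C^2(\mathcal X)}\le n^{-10}\|v\|$. Markov's polynomial inequality, $\|\partial_kP\|_\infty\le2(\deg P)^2\|P\|_\infty$, then gives

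$$\|v\|_{C^2}\lesssim l^4\|v\|_\infty+n^{-9}\|v\|.\tag{15}$$

Divide $\mathcal X$ into congruent cells whose side is a small constant multiple of $l^{-2}$. Let $u$ be $v$ or one of its first partial derivatives. The argument for (8) shows that

$$\|u\|_\infty\le8n^{-10}\|v\|,\qquad\text{or}\qquad|u|\ge\|u\|_\infty/2\ \text{ throughout some cell}.\tag{16}$$

*Step 2: a typical sample.* Put $N=n\tau^{1+\gamma}l^{-2d}$ and $\eta=C_1l^{d+1}/N$, with $C_1$ large. We have $N\ge\lambda R^{\delta/2}l^{-2d}\gtrsim n^{\delta/2}l^{-2d}$, so $1/n\le\eta\le1/2$. Call observation $i$ *high* if $y_i>q(x_i)+1$. Let $\mathcal E$ be the event, symmetric in the observations, that the following hold.

1. Each cell contains at least $cnl^{-2d}$ high observations, and $\sum_iW_i\lesssim n\tau^{1-3\gamma}$, with $W_i$ as in A.5.
2. Let $\|v\|\le Cn$, $\|v-q\|_\infty\le1$ and $t\in[\eta,1]$. Then each cell contains, for each sign, at least $cNt$ observations with $0<\pm(y_i-v(x_i))<t$.
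3. For all $v\in\mathcal F$, we have $|\sum_i\xi_iv(x_i)|\lesssim\sqrt{n\tau}\,l^C\|v\|_\infty+n^{-8}\|v\|$.

Then $P(\mathcal E^c)\lesssim n^{-4}$, for the following reasons. Statement 1 follows from (4) and Chernoff's bound.

Each set in statement 2 contains a band of height $t/2$ between two polynomial graphs over the cell. These bands form a class of VC dimension $D=O(l^d)$. By the relative deviation inequality (Anthony and Shawe-Taylor, 1993), outside probability $n^{-10}$, every member whose expected count is at least $CD\log n$ contains at least half that count.

For statement 3, expand $P$ in orthonormal tensor Legendre polynomials. There are $O(l^d)$ of them, each is bounded by a power of $l$, and the coefficients are at most $\|P\|_\infty$. Apply Bernstein's inequality to each.

Moreover, $\mathcal E\subset G$. Suppose that $M=\|f-q\|_\infty>1$ on $\mathcal E$. Since $\|f-q\|\lesssim n$, (16) and statement 2 with $v=q$ give $\sum_iD_i\gtrsim NM$ in (10). Statement 3 then gives
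$$NM\lesssim\sqrt{n\tau}\,l^CM+\lambda\tau^{-2\gamma}.$$
This is impossible for large $R_0$ and $\kappa_0$, because $n\tau\gtrsim n^\delta$ and $\lambda\tau^{-2\gamma}/N\le R^{-\delta/4}l^{2d}$.

*Step 3: moving one input.* Let $f^x$ be the solution when the last input is moved to $x$ and its response is made so large that $n\in\mathcal I^+$. The family $(f^x)$ depends only on the first $n-1$ observations. For $\Delta=f^x-f^{x'}$, equation (2) gives

$$\lambda\|\Delta\|^2+\sum_{i<n}(\alpha_i^{x'}-\alpha_i^x)\Delta(x_i)=\tau\{\Delta(x)-\Delta(x')\}.\tag{17}$$

The summands are nonnegative by (3). In particular, $\|\Delta\|\lesssim|x-x'|$.

Suppose that $\mathcal E$ holds and observation $n$ is high. Then $f^{x_n}=f$. Take $x'=x_n$ and put $M=\|\Delta\|_\infty$. If $M>2\eta$, then (16), (3) and statement 2 with $v=f$ make the sum in (17) at least $(cN\eta-1)M/2>2M$. This contradicts (17), so $M\le2\eta$. By (15),

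$$\sup_{x,x'}\|f^x-f^{x'}\|_{C^2}\le Cl^4\eta.\tag{18}$$

The event (18) is independent of observation $n$, which is high with probability bounded below. Hence (18) fails with probability $O(n^{-4})$.

*Step 4: integration over the input.* Let $S_k(x)$ be the supremum of $\{\partial_kv(x)\}^2$ over all $v$ with $\|v\|\le1$ that vanish at the inputs interpolated by $f^x$. Always $S_k(x)\lesssim1$.

For fixed $x$, almost surely no interpolated observation has $\alpha_i=\tau$. Indeed, raising such a $y_i$ preserves (2), so at most one value of $y_i$ has this property given the other data. The same applies to $\alpha_i=\tau-1$. By Fubini's theorem, almost surely all inequalities in the optimality conditions are strict for almost every $x$.

Near such an $x$ the partition is constant and $f^x$ is smooth in $x$, because the interpolated inputs are distinct and the kernel is strictly positive definite. Let $\dot f$ be the derivative of $f^x$ in the $k$-th coordinate of $x$. It vanishes on $\mathcal I^0$, and (2) gives
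$$\lambda\langle\dot f,v\rangle=\tau\,\partial_kv(x)\qquad\text{for all }v\text{ vanishing on }\mathcal I^0.$$
Thus $(\lambda/\tau)\dot f$ represents the functional $v\mapsto\partial_kv(x)$ on this space, and $\partial_k\dot f(x)=(\tau/\lambda)S_k(x)$.

Let $x(t)$, $0\le t\le1$, cross $\mathcal X$ at unit speed in the $k$-th coordinate direction. The function $\chi(t)=\partial_k(f^{x(t)}-f^{x(0)})(x(t))$ is Lipschitz by Step 3. For almost every such segment and almost every $t$,

$$\chi'(t)=\frac\tau\lambda S_k(x(t))+\partial_k^2(f^{x(t)}-f^{x(0)})(x(t)).$$

Under (18), both $\chi$ and the last term are $O(l^4\eta)$. Integrating over $t$ and over the segments gives $\int S_k(x)dx\lesssim\lambda l^4\eta/\tau$. By (A1) and independence,

$$ES_k(x_n)\lesssim\lambda l^4\eta/\tau+n^{-4}.\tag{19}$$

*Step 5: conclusion.* On $\mathcal E$, let $v$ vanish on $\mathcal I^0$ with $\|v\|\le1$. Since $v$ has a zero, (16) and statement 1 give

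$$\|v\|_\infty^2\lesssim\sum_k\|\partial_kv\|_\infty^2\lesssim n^{-20}+\frac{l^{2d}}n\sum_{i\text{ high}}\sum_k\{\partial_kv(x_i)\}^2.$$

Also $\sum_iw_i|v(x_i)|\lesssim n\tau^{1-3\gamma}\|v\|_\infty$. Take the supremum over $v$ in each summand. If observation $n$ is high, its suprema are $S_k(x_n)$. Exchangeability and (19) yield

$$E[\Gamma^21_{\mathcal E}]\lesssim n^2\tau^{2-6\gamma}l^{2d}\big(\lambda l^4\eta/\tau+n^{-4}\big)\lesssim n\lambda\tau^{-7\gamma}l^{5d+5}.$$

By Lemma 2, the complement of $\mathcal E$ contributes $O(1)$. □

### A.7 Proofs of Theorems 2 and 3

Put $\theta=(1-2\delta)/(1-\delta)<1$. Let $\Lambda=1$ in case (S), and $\Lambda=(\log n)^{\max(\kappa_0,5d+5)}$ in case (G). We claim that, for all admissible $\lambda$ and all $\tau$ with $n\tau\notin\mathbb Z$,

$$E\Gamma^2\lesssim\Lambda n\lambda\bar\tau^{-\theta}.\tag{20}$$

If $R\le R_0\Lambda$, this follows from $E\Gamma^2\lesssim n^2=n\lambda R$. Otherwise, if $\bar\tau\le R^{\delta-1}$, Lemma 2 gives $E\Gamma^2\lesssim n\lambda R^{1-2\delta}\le n\lambda\bar\tau^{-\theta}$. Lemmas 4 and 5 cover the remaining case, since $10\gamma\le\theta$.

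*Theorem 2.* Apply the Cauchy–Schwarz inequality in Lemma 1 on each set $2^{-j-1}\le\bar\tau\le2^{-j}$. By (6) and (20),

$$EL(\lambda)\lesssim n+\sum_{j\ge1}\big(\Lambda n2^{-j(1-\theta)}\big)^{1/2}\big(n2^{j\gamma}\big)^{1/2}\lesssim n\sqrt\Lambda,$$

because $\gamma<1-\theta$.

For the lower bound, let $\tau\to0$. Then $|\alpha_i|\le n\tau$, so $\|f\|\to0$. Also $\mathcal I^-$ is empty and $\mathcal I^0$ is not, so $f$ tends to the constant $\min_iy_i$. Almost surely the path therefore starts with $|\mathcal I^+|=n-1$ and $|\mathcal I^-|=0$. By symmetry it ends with these sizes exchanged. Hence $L(\lambda)\ge2n-2$. □

*Theorem 3.* Constants may now depend on $\tau$. Let $f_\mu$ be the solution at $\lambda=\mu$. By (5),
$$\int_\mu^{2\mu}\lambda\|\partial_\lambda f\|^2d\lambda\le\tfrac12\|f_\mu\|^2.$$
By (20), Lemma 2 and the Cauchy–Schwarz inequality, the interval $[\mu,2\mu]$ contributes at most

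$$C\big\{\min(\Lambda n\mu,n^2)\,E\|f_\mu\|^2\big\}^{1/2}\tag{21}$$

to the integral in Lemma 1. We sum over $\mu=2^j\lambda_0n^a$, $j\ge0$. Choose $R_1$ so large that $\bar\tau$ lies in the main range whenever $R\ge R_1$.

For $\mu>n/R_1$, the bound $\|f_\mu\|\lesssim n/\mu$ makes (21) at most $Cn^2/\mu$. These terms sum to $O(n)$.

There are $O(\log n)$ remaining terms. In case (G), $\mu E\|f_\mu\|^2\le2EV(\tau)\lesssim n$, so each is $O(n\sqrt\Lambda)$. In case (S), Lemma 3 and the bound $\|f_\mu\|\lesssim n/\mu$ on its exceptional event give
$$\mu E\|f_\mu\|^2\lesssim\mu+n^{d/2s}\log n.$$
The remaining terms therefore sum to at most

$$C\sum_{\mu\le n/R_1}\sqrt{n\mu}+Cn^{1/2+d/4s}(\log n)^{3/2}=O(n),$$

since $s>d/2$. □
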